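# Planning with Bounded Setbacks in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Much work on temporal abstraction rests on the hope that a noisy domain is little harder than its state graph. General planners fall short of this, since their cost grows polynomially with the horizon or superlinearly with the size of the domain. Dijkstra's algorithm avoids both costs, but needs an optimal policy that never slips to a worse state. We show that it is enough for setbacks to be bounded. Suppose a domain has $n$ states and $m$ transitions, and any outcome of an action can be reached from any other outcome of that action in $\kappa$ expected steps. Actions may be irreversible. We give a new priority rule for Bellman backups that solves every discounted or unit-cost goal task with a reachable goal in time $O(\kappa^2(m+n\log n))$, times one logarithmic factor. For arbitrary rewards in $[0,1]$, a reduction to minimum-cost flow finds a policy that loses at most $\epsilon$ per step in expected time $m^{1+o(1)}\kappa^2/\epsilon^2$, up to logarithmic factors. The horizon enters only through the logarithms. Both results follow from theorems with weaker assumptions.

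**Categories and Subject Descriptors**

I.2.8 [Artificial Intelligence]: Problem Solving, Control Methods and Search; F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms**

Algorithms, Theory

**Keywords**

Markov decision processes, stochastic shortest paths, prioritised sweeping, minimum-cost flow

## 1. INTRODUCTION

An agent that faces many tasks in one domain must solve a Markov decision process (MDP) for each of them. If the domain is deterministic and the task is to reach a goal, a graph search does this in nearly linear time. If each move can slip with a small probability, the standard guarantees become much worse, although the domain has hardly changed.

Chaganty, Gaur and Ravindran [7] proposed to treat such a domain as a graph nonetheless. Their *robust path options* move towards a target with probability greater than one half. They use a gambler's ruin calculation to relate value to graph distance, and thereby carry small-world navigation over to noisy lattices. Their analysis counts the decisions of an agent that already has the value function and the option policies. It leaves open the cost of obtaining these, as well as general domains and sample complexity. We ask whether limited noise makes the *entire computation* about as cheap as a graph algorithm.

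Existing methods do not settle this. Let there be $n$ states, $N$ state-action pairs and $m$ transitions, and let $H$ be the horizon. Up to logarithmic factors, value iteration takes time $mH$, its variance-reduced form takes $m+NH^2$ [12], and interior point methods take $nN+n^{2.5}$ [5]. On planar grids, separators give $n^{3/2}$ [9].

Dijkstra-like methods are nearly linear, but need an optimal policy whose every transition improves the value [2, 18, 19]. A single backward slip violates this. Prioritised sweeping [15] and its descendants [14, 20] tolerate slips and often work well, but we know of no nearly linear bound for them when slips occur throughout the domain. Small variation in the next state's value is known to help *statistically* [13, 21]. We show that it also helps computationally.

Our first result is a priority rule that needs only $O(K\log(H/\epsilon))$ backups per state. Here $K$ measures how long a policy lingers at or below its current value, under a weight supplied to the algorithm. The output is within $\epsilon$ of every policy that meets this bound, and nothing is assumed about the other actions. For goal tasks on the noisy lattices of [7], with any walls and one-way doors, the optimal policy has constant $K$.

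With arbitrary rewards, an optimal agent may circle forever, and $K$ can be as large as $H$. Our second result covers this case. It reduces the MDP to a few minimum-cost flow problems, provided that no chance event is worth much under the given reward or nearby rewards.

Neither algorithm adds options to the domain. Both take a model as input, and we also derive a bound for learning from a simulator.

Section 2 fixes notation. Section 3 presents the priority rule, and Section 4 the reduction to flows. We apply both to standard domains in Section 5, and conclude in Section 6. Appendix A proves the theorem of Section 4.

## 2. BACKGROUND

A *domain* $\langle S,A,P\rangle$ has $n$ states, $N$ state-action pairs, and $m$ triples with $P(s,a,s')>0$. We call such an $s'$ an *outcome* of $(s,a)$. Each pair has at most $\Delta$ outcomes.

A *task* specifies rewards $R(s,a)$, a discount $\gamma$, and a possibly empty set of goals. Acting at a goal ends the episode. Put $p(s,a,s')=\gamma P(s,a,s')$ if $s$ is not a goal, and $p(s,a,s')=0$ if it is. We consider two kinds of task.

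- In a *discounted task*, $0<\gamma<1$ and $R\in[0,1]$. We write $H=1/(1-\gamma)$.
- In a *shortest-path task*, $\gamma=1$ and $R\le -1$, and some policy reaches a goal from every state with probability one.

A stationary policy $\pi$ has reward vector $R_\pi$, substochastic matrix $P_\pi(s,s')=p(s,\pi(s),s')$, and value $V^\pi=\sum_{t\ge0}P_\pi^tR_\pi$. Define

$$Q_V(s,a)=R(s,a)+\sum_{s'}p(s,a,s')V(s'),\qquad TV(s)=\max_aQ_V(s,a).$$

In both kinds of task, some stationary policy attains the optimal value $V^*=TV^*$ [2, 3]. A *backup* of $s$ replaces $V(s)$ by $TV(s)$. The *residual* at $s$ is $\rho(s)=TV(s)-V(s)$. We count arithmetic operations, exponentials and logarithms at unit cost.

*Definition 1.* Let $\kappa\ge1$. A domain is *$\kappa$-correctable* if, whenever $u$ and $v$ are outcomes of the same state-action pair, some policy reaches $v$ from $u$ in at most $\kappa$ expected steps.

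This restricts only chance. The agent's own choices need not be reversible, and every deterministic domain qualifies.

*Example 1.* Take any undirected graph. The agent names a neighbour and moves there with probability at least $1-\xi>1/2$. Otherwise it stays put or slips to another neighbour. If it heads for a target, its distance falls by at least $1-2\xi$ per step in expectation, as for the robust path options of [7]. Two outcomes are at distance at most two, so the domain is correctable with $\kappa=2/(1-2\xi)$. This remains true after adding any deterministic actions, such as one-way doors, resets, or picking up a passenger. Noisy versions of the Rooms and Taxi domains, of any size, are therefore covered.

## 3. STEADY POLICIES

A *weight* is a non-increasing function $\varphi:\mathbb R\to(0,\infty)$ that can be evaluated at unit cost. For discounted tasks we also allow weights defined only on $(0,\infty)$, and apply them only to policies with $V^\pi>0$. The main example is $\varphi(v)=e^{-\lambda v}$.

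*Definition 2.* A policy $\pi$ with finite value is *$(\varphi,K)$-steady* if the vector $\phi(s)=\varphi(V^\pi(s))$ satisfies

$$\sum_{t\ge0}P_\pi^t\phi\le K\phi .$$

The left side is the expected duration of the episode, with time in worse states counted more heavily. A policy can have a small $K$ however long its episodes are, provided that it keeps moving up in value. In a discounted task, every policy is $(1,H)$-steady.

Algorithm 1 starts from a pessimistic estimate $V_0$. For a discounted task, put $D=H$ and $V_0=0$. For a shortest-path task, $D\ge1$ is an input and $V_0=-D$.

**Algorithm 1** Sweeping by Extrapolated Value

```
Require: task, φ, K, D, ε
1: δ ← ε/(2D);  B ← ⌈K ln(D/δ)⌉;  V ← V₀;  mark every state open
2: while some open state has ρ > 0 do
3:     among these, choose s maximising ρ(s) / φ(V(s) + Kρ(s))
4:     V(s) ← TV(s)
5:     if s has now been backed up B times then
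6:         V(s) ← V(s) + δ;  mark s closed
7:     end if
8: end while
9: return V and a policy that is greedy for V
```

We call the ratio in line 3 the *priority*. With $K=1$ and $\varphi(v)=e^{-\lambda v}$, it tends to Dijkstra's order as $\lambda\to\infty$. With constant $\varphi$, it selects the largest residual, as in prioritised sweeping [15]. With $K=1$ and linear $\varphi$, it is essentially the rule of McMahan and Gordon [14].

THEOREM 1. *Let $0<\epsilon\le1$ and $K\ge1$. On any task, Algorithm 1 runs in time*

$$O\big(K(m+n\log n)\log(2D/\epsilon)\big).$$

*Let $\hat\pi$ be the policy it returns. For every $(\varphi,K)$-steady policy $\pi$, with $V^\pi>-D$ in the shortest-path case,*

$$V^\pi\le V\le V^{\hat\pi}+\epsilon\quad\text{at every state.}$$

*In particular, if an optimal policy meets these conditions, then $\hat\pi$ is $\epsilon$-optimal from every state.*

Weighted maximum norms are a classical tool for value iteration [17]. They suggest backing up the state that maximises $\rho/\varphi(V^\pi)$, but $V^\pi$ is unknown. The following lemma shows that the extrapolation $V+K\rho$ can take its place. Fix $\pi$ as in the theorem, and let $w=\max(V^\pi-V,0)$ be the current shortfall.

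LEMMA 1. *If $w=0$ on all closed states, then the state $s$ chosen in line 3 satisfies $w(s)\le K\rho(s)$.*

PROOF. Let $\bar\rho=\max(\rho,0)$ on open states and $\bar\rho=0$ on closed states. Since $TV\ge R_\pi+P_\pi V$, we have $V^\pi-V\le\rho+P_\pi(V^\pi-V)$. Hence $w\le\bar\rho+P_\pi w$ at every state. Steadiness implies $P_\pi^t\to0$, so

$$w\le\sum_{t\ge0}P_\pi^t\bar\rho .\tag{1}$$

Let $M=\max_x w(x)/\phi(x)$. If $M=0$ there is nothing to prove. Otherwise, some state $x$ has $K\bar\rho(x)\ge M\phi(x)$. For if none did, (1) and steadiness would give $w<M\phi$ everywhere, contrary to the choice of $M$.

This $x$ is open, has positive residual, and satisfies $K\rho(x)\ge w(x)$. Thus $V(x)+K\rho(x)\ge V^\pi(x)$. As $\varphi$ is non-increasing, the priority of $x$ is at least $\rho(x)/\phi(x)\ge M/K$.

Now suppose that $K\rho(s)<w(s)$. Then $V(s)+K\rho(s)<V^\pi(s)$, so the priority of $s$ is at most

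$$\frac{\rho(s)}{\phi(s)}<\frac{w(s)}{K\phi(s)}\le\frac MK .$$

This contradicts the choice of $s$. □

PROOF OF THEOREM 1. Values only increase, and initially $w\le D$. As long as the hypothesis of Lemma 1 holds, each backup multiplies the shortfall of its state by at most $1-1/K$. After $B$ backups, that shortfall is at most $De^{-B/K}\le\delta$, and line 6 removes it. By induction, the hypothesis always holds. On termination $\bar\rho=0$, so (1) gives $V\ge V^\pi$.

We next show that $\rho\ge-\delta$ on termination. This holds at a state just after it is updated, and updates elsewhere can only raise its residual. In a discounted task, all residuals start non-negative. In a shortest-path task, every state has been updated, because $V\ge V^\pi>V_0$. Therefore

$$V\le R_{\hat\pi}+\delta+P_{\hat\pi}V .$$

For a discounted task, iterating gives $V\le V^{\hat\pi}+\delta H$. For a shortest-path task, $R+\delta\le(1-\delta)R$, so for every $t$,

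$$V\le(1-\delta)\sum_{k<t}P_{\hat\pi}^kR_{\hat\pi}+P_{\hat\pi}^tV .$$

The last term is bounded and $R\le-1$, so $\hat\pi$ has finite expected duration. Letting $t\to\infty$ gives $V^{\hat\pi}\ge V/(1-\delta)\ge V-2\delta D=V-\epsilon$.

For the running time, store $Q_V$ and $TV$, and keep the candidates in a Fibonacci heap [10]. Updating $s$ needs one deletion, at most one reinsertion, and one adjustment of $Q_V$ for each transition into $s$. The priorities of other states can only rise, so each adjustment takes constant amortised time. Each state is updated at most $B$ times. □

Steadiness follows from a one-step drift condition, by the exponential moment argument that underlies the gambler's ruin calculation in [7].

LEMMA 2. *Let $h$ be an increasing function. For a non-goal state $s$, let $X=h(V^\pi(s'))-h(V^\pi(s))$, where $s'\sim P(s,\pi(s),\cdot)$. Suppose that, for every such $s$,*

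$$X\ge-b\qquad\text{and}\qquad \mathrm E[\min(X,b)]\ge a>0 .$$

*Then $\pi$ is $(e^{-\lambda h},\,4b^2/a^2)$-steady, where $\lambda=a/(2b^2)$.*

PROOF. Put $Z=\min(X,b)$. Since $a\le b$, we have $|\lambda Z|\le1/2$. Using $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathrm E[e^{-\lambda X}]\le\mathrm E[e^{-\lambda Z}]\le1-\lambda a+\lambda^2b^2=1-\frac{a^2}{4b^2}.$$

The rows of $P_\pi$ vanish at goals. Hence $P_\pi\phi\le(1-a^2/(4b^2))\phi$ everywhere, and we sum the geometric series. □

No ordering of backups computes the values with asymptotically fewer backups in the worst case. Take $n$ states, each with one action of reward $-1$ that reaches the goal with probability $1/K$ and otherwise stays put. The only policy is $(1,K+1)$-steady, and each backup leaves at least a fraction $1-1/K$ of its state's error. For $K\ge2$ and $D\ge4K$, accuracy $\epsilon$ needs $\Omega(nK\log(D/\epsilon))$ backups.

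## 4. ARBITRARY REWARDS

A policy that collects reward around a cycle does not keep rising in value, so Theorem 1 may give no improvement over value iteration. For such tasks we measure what a single chance event is worth.

*Definition 3.* The *spread* of $V$ is the largest difference $V(u)-V(v)$ between two outcomes of one state-action pair. Its *upside* is

$$\max_{s,a}\ \mathrm E_{s'\sim P(s,a,\cdot)}\big[\max(V(s')-V(s),0)\big].$$

The upside ignores losses, so it can be small in domains with catastrophes.

THEOREM 2. *Consider a discounted task with no goals and $\gamma\ge1/2$, and let $0<\epsilon\le1$. Suppose that for every reward $R'$ with $R\le R'\le R+\epsilon$, the optimal value function has spread at most $\sigma$ and upside at most $\sigma_+$. Put*

$$W=\min\{\sigma+8,\ (\Delta+1)(\sigma_++3)\},\qquad L=\ln\frac{2mW}{\epsilon\,p_{\min}},$$

*where $p_{\min}$ is the least of $1-\gamma$ and the non-zero $p(s,a,s')$. Without knowing $\sigma$ or $\sigma_+$, one can compute in expected time*

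$$m^{1+o(1)}\,(W/\epsilon)^2\,L^{O(1)}$$

*a vector $V$ with $V-\epsilon\le TV\le V$. Its greedy policy $\hat\pi$ satisfies $V^{\hat\pi}\ge V^*-\epsilon H$ at every state.*

Goals can be modelled by absorbing states, and for $\gamma<1/2$ value iteration is already nearly linear. The upside exceeds the largest standard deviation of the next state's value by at most $2$, by inequality (2) below. So on sparse domains, a bound on the environmental norm of [13] over these rewards is enough.

The complete proof is in Appendix A. The idea is to let the agent choose the outcome of each action, but to charge it a toll on each edge of the state graph, as in information relaxation [6]. For fixed tolls, the problem is deterministic. Chance enters only through the requirement that each action's tolls be fair on average. Because chance events are worth little, the probability-weighted tolls can be confined to a box of total width $O(W)$ per action, whatever the horizon. We enforce fairness by a smooth penalty, and handle the graph by minimum-cost flow. The number of rounds then depends polynomially only on $W/\epsilon$.

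## 5. STANDARD DOMAINS

### 5.1 Planning with a Model

COROLLARY 1. *Suppose that the domain is $\kappa$-correctable and that $\kappa$ is given.*

1. *For a shortest-path task with rewards in $[-c,-1]$, equal to $-1$ at goals, an $\epsilon$-optimal policy can be found in time $O(\kappa^2c^2(m+n\log n)\log(2n\kappa c/\epsilon))$.*
2. *For a discounted task with reward $1$ at goals and $0$ elsewhere, and a goal reachable from every state, an $\epsilon$-optimal policy can be found in time $O(\kappa^2(m+n\log n)\log(2H/\epsilon))$.*
3. *For every discounted task with no goals and $\gamma\ge1/2$, Theorem 2 applies with $W\le2\kappa+8$.*

PROOF. Let $u$ and $v$ be outcomes of one pair. From $u$, the agent can travel to $v$ in a time $\tau$ with $\mathrm E[\tau]\le\kappa$, and then act optimally. In parts 1 and 2, meeting a goal on the way only helps.

*Part 1.* This strategy gives $V^*(u)\ge V^*(v)-\kappa c$. Under an optimal action, $X=V^*(s')-V^*(s)$ has mean in $[1,c]$ and ranges over an interval of length at most $\kappa c$. Thus Lemma 2 applies with $h(v)=v$, $a=1$ and $b=2\kappa c$. Every non-goal state has an outcome whose value is higher by between $1$ and $b$. Following such outcomes reaches a goal in fewer than $n$ moves, so we may take $D=nb+1$.

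*Part 2.* Jensen's inequality gives $V^*(u)\ge\gamma^\kappa V^*(v)$. Put $\beta=\ln(1/\gamma)$. If $\beta>4/\kappa^2$, then $H\le1+1/\beta=O(\kappa^2)$, and we use the constant weight.

Otherwise, take $h(v)=(\ln v)/\beta$. The increment $X$ ranges over an interval of length at most $\kappa$, and the Bellman equation reads $\mathrm E[e^{\beta X}]=e^\beta$. The interval therefore contains $1$, so $|X|\le2\kappa$. Hoeffding's lemma gives $\beta\le\beta\,\mathrm E[X]+\beta^2\kappa^2/8$, so $\mathrm E[X]\ge1/2$. Lemma 2 applies with $a=1/2$ and $b=2\kappa$.

*Part 3.* For rewards in $[0,r]$, we have $0\le V^*\le rH$, and

$$V^*(u)\ge\mathrm E[\gamma^\tau]V^*(v)\ge V^*(v)-\kappa r .$$

The spread is thus at most $\kappa r$, and we take $r=2$. □

In the domains of Example 1, with fixed $\xi$ and boundedly many transitions per state, a unit-cost goal task is solved in time $O(n\log n\log(n/\epsilon))$. This bounds the cost of computing, to accuracy $\epsilon$, each optimal path option assumed in [7]. Synchronous value iteration moves information one edge per sweep, so it can need $\Omega(n^{3/2})$ time on a square grid and $\Omega(n^2)$ in a maze.

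### 5.2 Learning from a Simulator

COROLLARY 2. *Consider a discounted task with known rewards, no goals and $\gamma\ge1/2$, in an unknown $\kappa$-correctable domain. Given $\kappa$ and $\Delta$, it suffices to draw*

$$k=O\big(\kappa^2\epsilon^{-2}(\Delta+\log(N/\alpha))\big)$$

*independent outcomes of each state-action pair to obtain, with probability $1-\alpha$, a policy with $V^{\hat\pi}\ge V^*-3\epsilon H$. On this event, the computation after sampling is that of Theorem 2 on the empirical model, with $W=O(\kappa)$.*

PROOF. Put $\theta=\epsilon/(4\kappa)$. Apply Hoeffding's inequality and a union bound over sets of outcomes. With probability $1-\alpha$, every row of the empirical model $\hat P$ is within total variation distance $\theta$ of the true row.

Let $\hat V$ be the optimal value in $\hat P$ for any reward $R'\in[0,2]$, and let $x$ be its spread in the true domain. Then $\hat V$ is the true optimal value for the reward $R'+\gamma(\hat P-P)\hat V$, which lies in an interval of length $2+2\theta x$. Adding a constant to the rewards does not change the spread. The proof of part 3 therefore gives $x\le\kappa(2+2\theta x)$, so $x\le4\kappa$.

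Theorem 2 thus applies to $\hat P$ with $\sigma=4\kappa$. Its output $V$ is itself an empirical optimal value, for the reward obtained by subtracting the empirical residual from $R$. So $V$ has spread at most $4\kappa$, and its true and empirical $Q$-values differ by at most $\epsilon$. It follows that $V^*\le V+\epsilon H$, and that the empirical greedy policy has $V^{\hat\pi}\ge V-2\epsilon H$. □

## 6. CONCLUSIONS AND FUTURE WORK

When the effects of chance can be corrected quickly, an MDP is almost as cheap to solve as a problem on its state graph. For the goal tasks above, a change in the order of backups gives high accuracy at nearly the cost of Dijkstra's algorithm. For arbitrary bounded rewards, a few flow computations give any fixed accuracy per step.

Several questions remain. Theorem 2 depends polynomially on $1/\epsilon$, needs its assumption for nearby rewards, and uses flow algorithms that are not yet practical. We would like to know whether it has a combinatorial counterpart, and whether the weight in Algorithm 1 can be learnt during the run. We have not tested the algorithms experimentally, or treated learning from a single trajectory.

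## 7. REFERENCES

[1] A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. In *FOCS*, 2022.

[2] D. P. Bertsekas. *Dynamic Programming and Optimal Control*, volume 2. Athena Scientific, 2nd edition, 2001.

[3] D. P. Bertsekas and J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16, 1991.

[4] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *FOCS*, 2023.

[5] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. In *STOC*, 2021.

[6] D. B. Brown, J. E. Smith, and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58, 2010.

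[7] A. T. Chaganty, P. Gaur, and B. Ravindran. Learning in a small world. In *AAMAS*, 2012.

[8] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

[9] S. Dong, G. Goranci, L. Li, S. Sachdeva, and G. Ye. Fast algorithms for separable linear programs. In *SODA*, 2024.

[10] M. L. Fredman and R. E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. *Journal of the ACM*, 34, 1987.

[11] A. Jambulapati, Y. Jin, A. Sidford, and K. Tian. Regularized box-simplex games and dynamic decremental bipartite matching. In *ICALP*, 2022.

[12] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Truncated variance reduced value iteration. arXiv:2405.12952, 2024.

[13] O.-A. Maillard, T. A. Mann, and S. Mannor. "How hard is my MDP?" The distribution-norm to the rescue. In *NIPS*, 2014.

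[14] H. B. McMahan and G. J. Gordon. Fast exact planning in Markov decision processes. In *ICAPS*, 2005.

[15] A. W. Moore and C. G. Atkeson. Prioritized sweeping: Reinforcement learning with less data and less time. *Machine Learning*, 13, 1993.

[16] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In *STOC*, 2017.

[17] P. Tseng. Solving $H$-horizon, stationary Markov decision problems in time proportional to $\log(H)$. *Operations Research Letters*, 9, 1990.

[18] J. N. Tsitsiklis. Efficient algorithms for globally optimal trajectories. *IEEE Transactions on Automatic Control*, 40, 1995.

[19] A. Vladimirsky. Label-setting methods for multimode stochastic shortest path problems on graphs. *Mathematics of Operations Research*, 33, 2008.

[20] D. Wingate and K. D. Seppi. Prioritization methods for accelerating MDP solvers. *Journal of Machine Learning Research*, 6, 2005.

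[21] A. Zanette and E. Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. In *ICML*, 2019.

## APPENDIX

## A. FROM FLOWS TO VALUES

We now prove Theorem 2. We use two published results, for directed graphs with $M$ arcs and integer data of magnitude at most $Z\ge2$.

- An exact minimum-cost flow can be found in time $M^{1+o(1)}\log^2Z$ [4], building on [8].
- Single-source distances, with negative lengths but no negative cycle, can be found in expected time $M\log^{O(1)}(MZ)$ [1].

Assume for now that $\sigma$ and $\sigma_+$ are known.

### A.1 Budgets

Index the state-action pairs by $i$, with state $s_i$ and reward $r_i$. Add a terminal state $\bot$, at which every value function is $0$. Pair $i$ has an edge $e$ to each outcome $j$, with $p_e=\gamma P(i,j)$, and an edge to $\bot$, with $p_e=1-\gamma$. For an edge $e$ of $i$ that leads to $j$, put

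$$u_e(V)=p_e\,\big(V(j)-V(s_i)\big).$$

Then $r_i+\sum_{e\in i}u_e(V)=Q_V(i)-V(s_i)$.

Give each edge a budget $C_e$, according to which term attains the minimum in $W$.

- *Spread budgets:* $C_e=3$ on edges to $\bot$, and $C_e=p_e(\sigma+5)$ on the others.
- *Upside budgets:* $C_e=\sigma_++3$ on all edges.

In both cases $\sum_{e\in i}C_e\le W$ and $C_e\ge p_e$, and edges to $\bot$ have $C_e\ge3$. Write $\bar u_e(V)=\max(u_e(V),-C_e)$.

LEMMA 3. *Let $V'$ be the optimal value for a reward between $R$ and $R+\epsilon$.*

*(a) Every edge has $u_e(V')\le C_e-p_e$.*

*(b) If some edge of $i$ has $u_e(V')\le-C_e$, then $\sum_{e\in i}\bar u_e(V')<-2$.*

PROOF. We have $0\le V'\le2H$, so $u_e(V')\in[-2,0]$ on edges to $\bot$. Also $\gamma\,\mathrm E[V'(j)]\le V'(s_i)$, where $j\sim P(i,\cdot)$, and hence

$$\mathrm E[V'(j)]-V'(s_i)\le2 .\tag{2}$$

With upside budgets, the positive terms $u_e(V')$ of a pair sum to at most $\sigma_+$. This gives (a), and bounds the sum in (b) by $-3$.

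With spread budgets, (2) gives $V'(j)-V'(s_i)\le\sigma+2$ for every outcome, which implies (a). The edge in (b) cannot lead to $\bot$. So one outcome has $V'(j)-V'(s_i)\le-\sigma-5$, and all outcomes have $V'(j)-V'(s_i)\le-5$. The sum is then at most $-5\gamma<-2$. □

### A.2 A Convex Program

Put

$$Y=e^L,\qquad \mu=\frac{\epsilon}{40L},\qquad\lambda=\frac\mu W,\qquad q=\frac1{nH}.$$

For a vector $z$ indexed by edges, let $\|z\|_i^2=\sum_{e\in i}z_e^2/C_e$, and define

$$g_i(z)=r_i+\frac\epsilon2+\sum_{e\in i}z_e+\lambda\|z\|_i^2,\qquad x_i=e^{g_i(z)/\mu},\qquad f(z)=\mu\sum_ix_i .$$

The quadratic term inside the exponential is adapted from the regulariser of Sherman [16], which is used for high-accuracy solutions in [11]. We minimise the convex function

$$\Phi(V,z)=q\sum_sV(s)+f(z)$$

over the polytope

$$\mathcal K=\{(V,z):\ u_e(V)\le z_e,\ \ |z_e|\le C_e,\ \ V\le2H\}.$$

The edges to $\bot$ force $V\ge-WH$. So $\mathcal K$ is compact, and $q\sum_sV(s)\ge-W$ on it. Also $\lambda\|z\|_i^2\le\mu$ on $\mathcal K$.

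Let $(V^\circ,z^\circ)$ be a minimiser. At a point $(V,z)\in\mathcal K$, write $\Gamma=\Phi(V,z)-\Phi(V^\circ,z^\circ)$ for the gap, and put $\|d\|_x^2=\sum_ix_i\|d\|_i^2$.

LEMMA 4. *Every point of $\mathcal K$ satisfies $\lambda\|z-z^\circ\|_x^2\le8\Gamma$.*

PROOF. Let $d=z-z^\circ$ and $v_i=\ln(x_i/x_i^\circ)$. First-order optimality at the minimiser gives

$$\Gamma\ge f(z)-f(z^\circ)-\nabla f(z^\circ)\cdot d=\sum_i x_i^\circ\Big[\mu(e^{v_i}-1-v_i)+\lambda\|d\|_i^2\Big].$$

Both terms in the bracket are non-negative. If $v_i\le2$, then $x_i^\circ\ge x_i/8$, and the second term contributes at least $\lambda x_i\|d\|_i^2/8$. If $v_i>2$, the first contributes $\mu x_i(1-(1+v_i)e^{-v_i})\ge\mu x_i/2$. This is also enough, since $\lambda\|d\|_i^2\le4\mu$. □

### A.3 One Round

Let $\Lambda(U,y)=q\sum_s(U(s)-V(s))+\nabla f(z)\cdot(y-z)$ be the linear part of $\Phi$ at $(V,z)$. Put $\eta=q\mu/8$.

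LEMMA 5. *Suppose that all $x_i\le Y^{20}$. In expected time $m^{1+o(1)}L^{O(1)}$, one can find $(U,y)\in\mathcal K$ such that, for all $(U',y')\in\mathcal K$,*

$$\Lambda(U,y)+\frac\lambda{32}\|y-z\|_x^2\le\Lambda(U',y')+\frac\lambda{16}\|y'-z\|_x^2+\eta .$$

PROOF. Let $\zeta=Y^{-c_0}$ for a large constant $c_0$. Let $\psi$ interpolate $v\mapsto v^2$ linearly between the points $0,\pm\zeta,\pm2\zeta,\pm4\zeta,\dots$, so that $v^2\le\psi(v)\le2v^2+\zeta^2$. It suffices to minimise

$$q\sum_sU(s)+\sum_e\chi_e(y_e),\qquad \chi_e(v)=\partial_ef(z)\,v+\frac{\lambda x_i}{32C_e}\psi(v-z_e)\quad(e\in i),$$

over $\mathcal K$, to within $\eta/2$. Each $\chi_e$ is convex, with $O(L)$ linear pieces on $[-C_e,C_e]$.

For an edge from $s$ to $j$, put $\tau=U(j)-U(s)$. The best choice of $y_e$ costs

$$\min\{\chi_e(v):|v|\le C_e,\ v\ge p_e\tau\},$$

subject to $\tau\le C_e/p_e$. This cost is convex, non-decreasing and piecewise linear in $\tau$, and is constant for very negative $\tau$. Up to a constant, it is therefore a sum of $O(L)$ terms $c_a\max(\tau-\ell_a,0)$ with $c_a\ge0$. Loops contribute constants and can be dropped.

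The resulting problem in $U$ is the linear programming dual of the following minimum-cost flow problem.

- Every state supplies $q$ units, and $\bot$ absorbs them.
- Each term above gives an arc $s\to j$ of capacity $c_a$ and length $\ell_a$.
- Each constraint $\tau\le C_e/p_e$ gives an uncapacitated arc $s\to j$ of length $C_e/p_e$.
- Each constraint $U(s)\le2H$ gives an uncapacitated arc $\bot\to s$ of length $2H$.

Uncapacitated arcs have length at least $1$, so an optimal flow contains no cycle made of them alone. We may therefore give them a capacity exceeding the sum of all supplies and finite capacities, and they remain unsaturated. The distances from $\bot$ in the residual graph of an optimal flow satisfy complementary slackness, and so give an optimal $U$.

All the data, and all feasible $U$, have magnitude $Y^{O(1)}$, with an exponent independent of $c_0$. Round $q$, the $c_a$ and all lengths up to multiples of $\zeta$. Scale to integers, and solve the rounded problem exactly by the two cited algorithms. Rounding only relaxes the constraints on $U$, each by at most $\zeta$. Their right-hand sides are at least $1$, so dividing the solution by $1+\zeta$ restores feasibility. Rounding and dividing change the objective by at most $\zeta Y^{O(1)}$, which is below $\eta/2$ for large $c_0$. □

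LEMMA 6. *After $O(W^2L^3/\epsilon^2)$ calls to Lemma 5, we obtain a point of $\mathcal K$ with $\Gamma<q\mu/2$ and $g_i(z)\le\epsilon/2$ for all $i$.*

PROOF. Start from $V=2H$, with $z_e=-2$ on edges to $\bot$ and $z_e=0$ elsewhere. This point is feasible and has every $g_i<0$. So $\Phi\le N+2$, and the initial gap $\Gamma_0$ is at most $N+W+2$.

In each round, obtain $(U,y)$ from Lemma 5 and update

$$(V,z)\leftarrow(1-t)(V,z)+t(U,y),\qquad t=\frac{\mu^2}{160W^2}.$$

Let $d=y-z$. The change in $g_i$ is $t\nabla g_i(z)\cdot d+\lambda t^2\|d\|_i^2$. The partial derivatives of $g_i$ have magnitude at most $2$ on the box. By Cauchy-Schwarz, the change has magnitude at most $2t\sqrt W\|d\|_i\le4tW\le\mu$. Using $e^v\le1+v+v^2$, the change in $\Phi$ is at most

$$t\Lambda(U,y)+t^2\Big(\lambda+\frac{4W}\mu\Big)\|d\|_x^2\le t\Big(\Lambda(U,y)+\frac\lambda{32}\|d\|_x^2\Big).$$

Compare with $(V^\circ,z^\circ)$ in Lemma 5. Convexity gives $\Lambda(V^\circ,z^\circ)\le-\Gamma$, and Lemma 4 bounds the quadratic term by $\Gamma/2$. The new gap is thus at most $(1-t/2)\Gamma+t\eta$, and after $k$ rounds,

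$$\Gamma\le(1-t/2)^k\,\Gamma_0+q\mu/4 .$$

In particular, $\Phi\le N+3$ throughout. Hence

$$x_i\le(N+W+3)/\mu\le Y^{20}=e^{\epsilon/(2\mu)} .$$

By induction this justifies each call to Lemma 5, and it gives $g_i\le\epsilon/2$. Taking $k=O(L/t)$ makes $\Gamma<q\mu/2$. □

### A.4 Recovering the Bellman Equation

Let $(V,z)$ be the point given by Lemma 6, and put $a_i=r_i+\sum_{e\in i}\bar u_e(V)$. Since $z_e\ge\bar u_e(V)$, we have $a_i\le g_i(z)-\epsilon/2\le0$.

LEMMA 7. *If every edge leaving $s$ has $u_e(V)\le C_e-p_e$, then some pair $i$ at $s$ has $a_i\ge-\epsilon$.*

PROOF. Suppose not. Lower $V(s)$ by $\mu$, and on each edge leaving $s$, reset $z_e$ to the new value of $\bar u_e$. On those edges $u_e$ rises by at most $p_e\mu$, and on all others it does not rise. The new point is therefore in $\mathcal K$.

Each pair at $s$ now has $g_i\le a_i+\epsilon/2+2\mu\le-\epsilon/4$, and the other $g_i$ are unchanged. So $\Phi$ has fallen by at least $q\mu-\mu NY^{-10}\ge q\mu/2$. This contradicts $\Gamma<q\mu/2$. □

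PROOF OF THEOREM 2. Define $r'_i=r_i+\min(\epsilon,-a_i)$, which lies between $r_i$ and $r_i+\epsilon$. Let $V'$ be the optimal value for this reward. Every pair satisfies $r'_i+\sum_{e\in i}u_e(V)\le0$, so $V\ge V'$. We claim that $V=V'$.

Suppose instead that $V-V'$ has a positive maximum at $s$. Every edge leaving $s$ then has $u_e(V)\le u_e(V')$, strictly so for edges to $\bot$. By Lemmas 3(a) and 7, some pair $i$ at $s$ has $a_i\ge-\epsilon$, and so

$$r'_i+\sum_{e\in i}\bar u_e(V)=0 .\tag{3}$$

If some edge of $i$ has $u_e(V')\le-C_e$, then Lemma 3(b) and $r'_i\le2$ make the left side of (3) negative. Otherwise $\bar u_e(V)\le u_e(V')$ on every edge of $i$, strictly on the edge to $\bot$. The left side of (3) is then less than $r'_i+\sum_{e\in i}u_e(V')\le0$. Both cases contradict (3).

Thus $V=V'$, which gives $V-\epsilon\le TV\le V$. The upper inequality implies $V\ge V^*$, and the lower implies $V^{\hat\pi}\ge V-\epsilon H$. Lemmas 5 and 6 give the running time.

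Finally, Lemmas 4 to 6 hold for any non-negative guess of $\sigma$ or $\sigma_+$, and the condition $V-\epsilon\le TV\le V$ can be checked in time $O(m)$. We try the guesses $1,2,4,\dots$ for each type of budget, interleave the two searches, and stop when the check succeeds. This increases the bound by a constant factor. □
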